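# Poverty Targeting with Unequal Precision: A Stein Phenomenon at Four Households under I.I.D. Incomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a transfer program do better than treating noisy income estimates as exact, whatever the distribution of income? We answer this question in the targeting model of Yamin (2026), which has nonnegative transfers, a fixed budget, quadratic loss, and independent Gaussian errors of known variance. Poverty gaps are i.i.d. draws from an unknown distribution on the real line with finite variance. For every positive budget, some rule has lower expected loss than the plug-in rule under every such distribution if and only if there are at least four households and their standard errors are not all equal. In all other cases, any rule that departs from the plug-in rule with positive probability does strictly worse under some distribution. Independence is essential: over exchangeable priors on $\mathbb R^n$, the plug-in rule is always admissible. Finally, suppose that the budget is at least proportional to the population, and that the standard errors are bounded away from zero and infinity and have nonvanishing dispersion. The nonparametric empirical Bayes rule can then be modified to beat the plug-in rule for every distribution and every $n\ge4$ while its regret still vanishes. With equal standard errors, no rule has both properties.

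**Keywords:** Poverty targeting, Empirical Bayes, Admissibility, Stein phenomenon.

**JEL:** C44, C11, I32

## 1 Introduction

Antipoverty programs divide a budget using estimates of how far each household falls below the poverty line. The usual procedure, the plug-in rule, computes the allocation that would be optimal if the estimates were correct. It never looks at their standard errors.

Yamin (2026) gives two arguments for replacing it. First, the rule is inadmissible when incomes lie in a known bounded range. Second, when incomes are i.i.d., a nonparametric empirical Bayes rule approaches the allocation of an oracle who knows their distribution. Neither argument supplies a replacement that is sure to do better in a given population. The first is nonconstructive and holds whether or not precision varies across households. The second compares the new rule with the oracle, so it leaves open whether that rule can lose to the one it replaces.

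This paper determines when a sure replacement exists. We keep the quadratic loss and the independent Gaussian errors with known variances, and we let the gaps be i.i.d. from any distribution on $\mathbb R$ with finite variance. Our main result is that **one rule can beat the plug-in rule under every such distribution if and only if there are at least four households and their standard errors are not all equal**. The size of the budget plays no role. Otherwise, every departure from the plug-in rule is harmful under some distribution.

The improvement comes from near ties. When a noisily measured household and a precisely measured one look about equally poor, the rule moves a small amount toward the precise one, provided that two further households look less poor than both. These two households receive nothing from the adjustment. Their estimates indicate that the tie lies in the upper part of the gap distribution, where noise tends to exaggerate need. One such witness is not enough, which explains the threshold of four.

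This effect differs from that of Stein (1956), which holds at every fixed parameter vector. We show that the plug-in rule is admissible over fixed gap vectors in $\mathbb R^n$, and even over exchangeable priors, for every population size, budget, and vector of standard errors. Yamin's inadmissibility result therefore depends on the restriction of the parameter space, while ours depends on independent sampling.

In large populations, insisting on dominance costs nothing asymptotically. Suppose that the budget per household is bounded below, and that the standard errors stay in a compact positive range with nonvanishing dispersion. We modify the empirical Bayes rule so that it beats the plug-in rule under every distribution. Under each fixed distribution, the modified rule equals the original with probability tending to one, and its regret vanishes. With equal standard errors, dominance and vanishing regret are incompatible.

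The distinction between fixed and i.i.d. parameters goes back to Robbins (1951, 1956). Meeden (1972) studies admissibility relative to a class of priors, and Boyer and Gilliland (1980) compare the two notions of admissibility in finite-state problems. Following Efron and Morris (1973), Brown, Nie, and Xie (2011) and Maruyama, Brown, and George (2022) obtain dominance in heteroskedastic estimation under i.i.d. normal priors. Their actions are unconstrained, so a fixed-parameter Stein effect is already present. Here the prior is nonparametric and that effect is absent.

For constrained actions and fixed parameters, Davarnia and Cornuéjols (2017) show that constraints can restore admissibility. Under quadratic loss, Basu, Nguyen, and Sun (2021) prove admissibility for balls, and for boxes in dimension at most four, and they conjecture it for all compact sets. Our exchangeable result implies it for the budget set with independent errors.

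The direction of our adjustment comes from work on selecting one of several noisily measured alternatives. Bax, Kuratti, McAfee, and Romero (2012) show that a marginal penalty on noisy estimates helps under a given prior. Azizzadenesheli, Dang, Mehta, Psomas, and Zhang (2023) obtain approximation guarantees under an unknown i.i.d. prior. Our task is to find a single adjustment whose gain exceeds its cost under all priors at once.

Section 2 states the model. Section 3 constructs the adjustment and characterizes dominance. Section 4 combines dominance with vanishing regret, and Section 5 concludes. All proofs are in Appendix A.

## 2 Poverty Targeting Model

### 2.1 Noisy Measurements

Household $i$ has a poverty gap $\theta_i\in\mathbb R$, the poverty line minus its predictable income.

**Assumption 2.1 (Normality).** The policymaker observes $X_i=\theta_i+\sigma_iZ_i$ for $i=1,\dots,n$. The standard errors $\sigma_i>0$ are known and fixed. The $Z_i$ are independent standard normals, independent of $\theta$.

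Given a budget $B>0$, the feasible set and the loss are
$$
\mathcal A=\{\tau\in\mathbb R^n_+:\mathbf 1^\top\tau\le B\},\qquad L(\tau,\theta)=\tfrac1n\|\theta-\tau\|^2 .
$$
A rule is a measurable map $\delta:\mathbb R^n\to\mathcal A$. With $P_{\mathcal A}$ denoting Euclidean projection, the plug-in rule is
$$
\tau^{\rm plug}(x)=P_{\mathcal A}(x)=(x-\lambda(x)\mathbf 1)_+,\qquad \lambda(x)=\min\Big\{l\ge0:\sum_i(x_i-l)_+\le B\Big\}.
$$

**Notation.** We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$, coordinatewise for vectors. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_s$ is the $N(0,s^2)$ density.

### 2.2 Prior Distribution

For a prior $\pi$ on $\mathbb R^n$ with finite second moment, let $r(\delta,\pi)=\mathbb E_\pi L(\delta(X),\theta)$. Let $\mathcal G$ be the set of distributions on $\mathbb R$ with finite second moment. We write $r(\delta,G)$ when $\theta_1,\dots,\theta_n$ are i.i.d. from $G\in\mathcal G$. In particular, the distribution of a household's gap does not depend on its standard error.

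Call a rule *safe* if $r(\delta,G)\le r(\tau^{\rm plug},G)$ for every $G\in\mathcal G$.

**Remark 2.1. Bounds on Income.** Yamin (2026) assumes that incomes are nonnegative, and also bounded above for the inadmissibility result. Our positive results hold for all of $\mathcal G$, and so they remain valid under those restrictions. Our uniqueness and admissibility results require that no bound be imposed.

## 3 Inadmissibility of the Plug-In Rule

### 3.1 A Four-Household Adjustment

Fix a group $S$ of four households, labeled $1,2,3,4$, with $\sigma_1>\sigma_2$. Measure money in units for which $\sigma_1^2+\sigma_2^2=1$, and set $\kappa=\min\{1,B/100\}$. Choose $\sigma_*\ge\max\{\sigma_2,\sigma_3,\sigma_4\}$. Whenever $\sigma_l\le\sigma_*$, define
$$
u_l(x)=\Pr(x+\xi_l>0),\qquad \xi_l\sim N(0,\sigma_*^2-\sigma_l^2).
$$
For $x\in\mathbb R^4$, let
$$
D=x_1-x_2,\qquad T=\sigma_2^2x_1+\sigma_1^2x_2,\qquad Y=\max\{0,x_3,x_4\}.
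$$
Given constants $\eta\in(0,1]$ and $a\ge1$, set
$$
h(D)=1\{|D|<2\kappa\}+\eta\,\mathrm{sgn}(D)\,(1-|D|/\kappa)_+,
$$
$$
\gamma(x)=\frac{h(D)\,u_3(x_3)\,u_4(x_4)}{a}\;1\{T>Y\}\int_Y^T\frac{\kappa e^{-\kappa(T-z)}}{a+z}\,dz. \tag{1}
$$
Then $0\le\gamma\le2/a^2$. The first term of $h$ favors the precise household in a near tie, and the second moves the two transfers toward equality. Taking $a$ large follows the device used by Stein (1956).

Let $\lambda_S$ be the plug-in cutoff computed from the households outside $S$ with the full budget, with $\lambda_S=0$ if $n=4$. Put $o=\lambda_S+16\kappa$. The *adjustment* moves the amount $\gamma(X_S-o\mathbf 1)$ from household 1 to household 2. Its value is determined by
$$
\Gamma(G)=\mathbb E_G\Big[2\gamma(X_S)\big\{(X_1-\theta_1)-(X_2-\theta_2)\big\}-2\gamma(X_S)^2\Big].
$$

**Lemma 1 (Feasibility).** *Let Assumption 2.1 hold and let $a^2\ge2/\kappa$. Whenever the adjustment is nonzero, households 1 and 2 each receive at least $\kappa$ under the plug-in rule. The adjusted rule is feasible, and it lowers $n\,r(\cdot,G)$ by $\mathbb E\,\Gamma(G_o)$, where $G_o$ is $G$ translated by $-o$.*

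The central step is to bound $\Gamma$ for all distributions at once. Put $\nu=\kappa/4$, $\zeta(t)=\Phi(t/\sigma_*)$, and
$$
m_-=\int_{t<0}\zeta(t)\,dG(t),\qquad m_+=\int_{t\ge0}e^{-\nu t}\,dG(t).
$$
Note that $m_-+m_+>0$ for every $G$.

**Lemma 2 (Four-Household Inequality).** *Under Assumption 2.1, there are constants $\eta,c,a_0>0$ and numbers $\varepsilon_a\to0$ as $a\to\infty$ such that, for all $a\ge a_0$ and every distribution $G$,*
$$
a^2\,\Gamma(G)\ge c\,m_+^4-\varepsilon_a\,m_-^4. \tag{2}
$$
*If $\sigma_*=\sigma_2$, then also*
$$
a^2\,\Gamma(G)\ge c\,(m_-+m_+)^4. \tag{3}
$$
*For fixed $\kappa$, these choices are uniform over compact sets of $(\sigma_1,\dots,\sigma_4,\sigma_*)$ satisfying the conditions of this subsection.*

**Remark 3.1. Why Four.** The following calculation is only a guide to the proof. Suppose that $G$ has a density $f$ that varies slowly relative to the noise, and let $F(t)=\int_0^tf$. Move an amount proportional to $1/t$ when the pair ties at $t$ and $j$ witnesses lie in $(0,t)$. The first-order gain and the second-order cost are proportional to
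$$
(\sigma_1^2-\sigma_2^2)\int f^2\,(F^j/t)'\,dt\qquad\text{and}\qquad\int f^2F^j/t^2\,dt .
$$
Let $e=tf/F$, and take expectations under the density proportional to $F^{j+2}/t^4$. Up to a common factor, the two integrals are $\mathbb E[je^3-e^2]$ and $\mathbb Ee^2$. Integration by parts, as in Hardy's inequality (Hardy, Littlewood, & Pólya, 1952), gives $\mathbb Ee=3/(j+2)$. Since $\mathbb Ee^3\ge\mathbb Ee\,\mathbb Ee^2$, their ratio is at least $3j/(j+2)-1$. This is positive exactly when $j\ge2$. The proof must also handle atoms and rapid oscillation in $G$, which is the purpose of the second term of $h$.

### 3.2 Dominance Results

**Proposition 1 (Dominance under Every Distribution).** *Let Assumption 2.1 hold and let $B>0$.*

*(i) If $n\ge4$ and $\sigma_1,\dots,\sigma_n$ are not all equal, there is a rule $\delta$ with $r(\delta,G)<r(\tau^{\rm plug},G)$ for every $G\in\mathcal G$.*

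*(ii) If $n\le3$ or $\sigma_1=\dots=\sigma_n$, every safe rule equals $\tau^{\rm plug}$ Lebesgue-almost everywhere.*

When some household is strictly noisier than three others, Lemma 1 and (3) show that the adjustment alone proves part (i). The general case adds a small reduction in one transfer when the budget is slack.

Exchangeability cannot replace independence in part (i).

**Proposition 2 (Admissibility under Exchangeability).** *Let Assumption 2.1 hold, with any $n\ge1$ and $B>0$. If $r(\delta,\pi)\le r(\tau^{\rm plug},\pi)$ for every exchangeable prior $\pi$ on $\mathbb R^n$ with finite second moment, then $\delta=\tau^{\rm plug}$ almost everywhere. In particular, the plug-in rule is admissible on the parameter space $\mathbb R^n$.*

**Remark 3.2. Relation to Stein's Argument.** By Proposition 2, any rule satisfying Proposition 1(i) loses for some fixed list of gaps, even when the list is assigned to households at random. No pointwise inequality for an unbiased risk estimate can therefore establish its dominance. Dominance does extend to conditionally i.i.d. gaps with finite second moments, by integrating over $G$.

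## 4 Empirical Bayes Rules

The oracle who knows $G$ uses $P_{\mathcal A}(g)$, where $g=\mathbb E_G[\theta\mid X]$. The Bayes regret of a rule is
$$
\mathrm{BR}(\delta,G)=\tfrac1n\,\mathbb E_G\big[\|g-\delta(X)\|^2-\|g-P_{\mathcal A}(g)\|^2\big].
$$
In this section, the budget and the standard errors may change with $n$.

### 4.1 Assumptions

**Assumption 4.1 (Budget and Noise).** There are positive constants $b_0,\sigma_{\min},\sigma_{\max}$ with $B\ge b_0n$ and $\sigma_{\min}\le\sigma_i\le\sigma_{\max}$ for all $i$ and $n$.

**Assumption 4.2 (Dispersed Precision).** The cross-sectional variance of $\sigma_1,\dots,\sigma_n$ is bounded away from zero over $n\ge4$.

**Assumption 4.3 (Initial Rule).** The rules $\hat\tau_n$ satisfy, for every $U<\infty$,
$$
\rho_n(U):=\sup\Big\{\mathrm{BR}(\hat\tau_n,G):\int t^2\,dG\le U\Big\}\to0 .
$$

Yamin's empirical Bayes rule projects the posterior means computed under the nonparametric maximum likelihood estimate of $G$. Under Assumption 4.1, it has $\rho_n(U)=O(n^{-1/3})$ up to logarithmic factors. This is the second-moment case of the regret bound in Yamin (2026), which rests on Theorem 1 of Jiang (2020) and whose proof does not use a sign restriction on income.

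### 4.2 Dominance and Bayes Regret

Let $\tau^\circ$ be the plug-in rule with the adjustment applied to a number of disjoint groups proportional to $n$, chosen as in the proof below. For large $n$, define
$$
\tilde\tau_n=\begin{cases}\hat\tau_n&\text{if }\max\{\|X\|^2,\|\hat\tau_n\|^2\}\le nR_n,\\ \tau^\circ&\text{otherwise,}\end{cases} \tag{4}
$$
where $R_n\to\infty$ slowly enough. For the finitely many remaining $n\ge4$, let $\tilde\tau_n$ be the rule of Proposition 1(i).

**Proposition 3 (A Safe Empirical Bayes Rule).** *Under Assumptions 2.1 and 4.1–4.3, the sequence $R_n$ can be chosen, independently of $G$, so that the following hold.*

*(i) For every $n\ge4$ and every $G\in\mathcal G$, $r(\tilde\tau_n,G)<r(\tau^{\rm plug},G)$.*

*(ii) For each $G\in\mathcal G$, $\Pr_G(\tilde\tau_n=\hat\tau_n)\to1$ and $\mathrm{BR}(\tilde\tau_n,G)\to0$.*

*(iii) For each $G$ with a finite fourth moment, $\mathrm{BR}(\tilde\tau_n,G)\le(1+o(1))\,\mathrm{BR}(\hat\tau_n,G)+o(1/n)$.*

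The adjustment creates a positive margin over the plug-in rule under every $G$. The proof shows that this margin always covers the expected cost of switching to $\hat\tau_n$. Without variation in precision, no such margin exists.

**Corollary 4.1 (Equal Precision).** *Under Assumptions 2.1 and 4.1, suppose that $\sigma_1=\dots=\sigma_n$ for each $n$. Then every sequence of safe rules has Bayes regret bounded away from zero at the point mass at zero.*

## 5 Conclusion

In the Gaussian quadratic model with unrestricted i.i.d. gaps, the plug-in rule can be improved under every distribution exactly when there are at least four households and precision varies among them. Under Assumptions 4.1 and 4.2, this guarantee is compatible with asymptotically reaching the oracle.

We have not optimized the constants. The gain from (1) may be very small, and we give no explicit growth rate for $R_n$. The results also do not cover correlated errors, one-sided poverty losses, or fixed benefit menus.

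## Appendix A. Proofs and Supporting Results

Throughout, $c$ and $K$ denote positive constants that may change from line to line. They never depend on $G$ or $a$. Subscripts mark additional dependence.

### A.1 Proofs of Main-Text Results

**Proof of Lemma 1.** Let $\underline x=\min\{X_1,X_2\}$ and $\bar x=\max\{o,X_1,\dots,X_4\}$. If the adjustment is nonzero, then $\bar x<\underline x+2\kappa$.

Suppose that $\underline x-\lambda(X)<\kappa$. Then $\lambda(X)>\bar x-3\kappa$, so the group receives less than $12\kappa$. Also $\lambda(X)>\lambda_S+13\kappa$, so the other households receive at most $B-13\kappa$. Total spending is then below $B$, which is impossible when $\lambda(X)>0$. Hence both transfers are at least $\kappa\ge\gamma$, and the adjusted rule is feasible.

The two plug-in transfers differ by $X_1-X_2$. Moving $\gamma$ therefore lowers $nL$ by
$$
2\gamma\{(X_1-\theta_1)-(X_2-\theta_2)\}-2\gamma^2. \tag{5}
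$$
Now condition on $o$, which is independent of $(\theta_S,X_S)$. QED.

**Proof of Lemma 2.** All $o(1)$ terms refer to $a\to\infty$ and are uniform in $G$. Put $\alpha=\sigma_2^2$ and $v=\sigma_1\sigma_2$, so that $\alpha<v<1-\alpha$. Let $w(z)=1/(a+z)$, and let $G_+$ be the restriction of $G$ to $[0,\infty)$.

*Step 1: Reduction to kernels.* Let $k$ and $\Xi$ be the density and distribution function of an exponential variable with rate $\kappa$ plus an independent $N(0,v^2)$ variable. Both are log-concave, and
$$
k(t)=\kappa e^{\kappa^2v^2/2-\kappa t}\,\Phi(t/v-\kappa v).
$$
Define $\psi_y(t)=\int_y^\infty k(t-z)w(z)\,dz$ and
$$
A(d)=\varphi(d-2\kappa)-\varphi(d+2\kappa),\qquad C(d)=2\varphi(d)-\frac1\kappa\int_{-\kappa}^{\kappa}\varphi(d+s)\,ds,\qquad \omega(d)=\varphi(d)e^{2\kappa d}.
$$
If $D\sim N(d,1)$, Gaussian integration by parts gives $\mathbb E[h(D)(D-d)]=-A(d)+\eta C(d)$. Also $\mathbb Eh(D)^2\le16\,\omega(|d|)$. The function $A$ is odd and $C$ is even.

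Choose $d_0\in(0,1]$ with $C\ge C(0)/2>0$ on $[0,d_0]$. For $d\ge0$,
$$
0\le A\le\omega,\qquad |C|\le2e^{-\kappa d}\omega,\qquad A\ge c\,\omega\ \text{ if }d\ge d_0. \tag{6}
$$

A *kernel* is a symmetric function of two real gaps. We write its formula for $\theta\le\theta'$, using
$$
d=\theta'-\theta,\qquad \underline t=\theta+\alpha d,\qquad \bar t=\theta+(1-\alpha)d .
$$
For a kernel $N$, let $N^z(\theta,\theta')=N(\theta-z,\theta'-z)$. Define
$$
\mathcal K_y=A(d)[\psi_y(\bar t)-\psi_y(\underline t)]+\eta C(d)[\psi_y(\bar t)+\psi_y(\underline t)],\qquad Q=16\,\omega(d)[k(\bar t)+k(\underline t)].
$$
For $y\ge0$, let $F_l(y)=\mathbb E[u_l(X_l)1\{X_l\le y\}]$. Set $F_l=0$ on the negative half-line and $\Psi=F_3F_4$. Thus $\Psi(y)=\mathbb E[u_3u_41\{Y\le y\}]$.

Given $(\theta_1,\theta_2)$, the variables $D$ and $T$ are independent normals with variances $1$ and $v^2$. Their means are $(-d,\bar t)$ if household 1 has the smaller gap, and $(d,\underline t)$ otherwise. We sum over these two assignments. For the squared term, we use $u_l^2\le u_l$ and apply Jensen's inequality to the integral in (1). This gives
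$$
a\,\Gamma(G)\ge\int_{[0,\infty)}\iint\Big\{\mathcal K_y-\frac1a\int_y^\infty Q^zw(z)^2dz\Big\}\,dG\,dG\,d\Psi(y). \tag{7}
$$

*Step 2: A nonnegative kernel.* Define $t_0>0$ by $e^{\kappa t_0}=2e^{\kappa^2v^2/2}$, and let $\Xi_0(t)=(1-e^{-\kappa(t-t_0)})_+$. Since $1-\Xi(t)\le\frac12e^{-\kappa(t-t_0)}$, we have $\Xi>\Xi_0$. Set
$$
\Delta=\Xi(\bar t)-\Xi(\underline t),\qquad \Sigma=\Xi(\bar t)+\Xi(\underline t)-2\Xi_0(\theta),
$$
$$
P=A\Delta+\eta C\Sigma,\qquad \tilde P=P+2\eta|C|\,[\Xi_0(\theta')-\Xi_0(\theta)].
$$
Considering $\theta\le t_0$ and $\theta>t_0$ separately shows that
$$
0\le\Delta<\Sigma\le K\,\Xi(\bar t)e^{-\kappa\theta_+}.
$$
For $d\ge d_0$,
$$
\Delta\ge\Xi(\bar t)-\Xi\big(\bar t-(1-2\alpha)d_0\big)\ge c\,\Xi(\bar t)e^{-\kappa\bar t_+}.
$$
The last bound follows from log-concavity if $\bar t\le0$, and from the formula for $k$ if $\bar t>0$. Thus $\Sigma\le Ke^{\kappa d}\Delta$ for $d\ge d_0$. By (6), for small $\eta$,
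$$
P\ge0\ \text{ everywhere},\qquad P\ge c\eta\ \text{ if }d\le d_0\text{ and }|\theta|\le1. \tag{8}
$$
The bounds $\Xi(t)\le Ke^{\kappa t}$ and $k(t)\le Ke^{-\kappa|t|}$ give
$$
P,\ \tilde P,\ Q\ \le\ K\omega(d)e^{\kappa d-\kappa|\theta|}\ \le\ Ke^{-2\nu(|\theta|+|\theta'|)}. \tag{9}
$$
Let $c_0$ and $\tilde c_0$ be the Lebesgue integrals of $P$ and $\tilde P$ over $\mathbb R^2$. Both tend to $\iint A\Delta>0$ as $\eta\to0$. We require $\eta$ to be small enough that $\tilde c_0\le\frac54c_0$.

Integration by parts gives $\psi_y(t)=w(y)\Xi(t-y)-\int_y^\infty\Xi(t-z)w(z)^2dz$. Since $w(y)=\int_y^\infty w^2$,
$$
\mathcal K_y=w(y)P^y-\int_y^\infty P^zw(z)^2dz+2\eta C(d)\int_y^\infty[\Xi_0(\theta-y)-\Xi_0(\theta-z)]\,w(z)^2dz. \tag{10}
$$

*Step 3: Pairs with $\theta<0$.* First suppose that $\theta\le-vd$. For $y\ge0$,
$$
\frac{w(y)\,\Xi(t-y)}{1+(K+t_+)/a}\le\psi_y(t)\le w(y)\,\Xi(t-y). \tag{11}
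$$
For the lower bound, use $w(z)\ge w(y)/(1+(z-y)/a)$ and Jensen's inequality. Under the density proportional to $k(t-z)$ on $z>y$, the mean of $z-y$ is $\int_{-\infty}^{t-y}\Xi\big/\Xi(t-y)$. By log-concavity, this is at most $K+t_+$.

The interval $[\underline t,\bar t]$ begins with a nonpositive segment of length $(v-\alpha)d$, and $(\log\Xi)'\ge c$ on $(-\infty,0]$. Hence
$$
\psi_y(\bar t)/\psi_y(\underline t)\ge\exp\{cd-(K+d)/a\}.
$$
For $d\ge d_0$ and large $a$, the $A$-term of $\mathcal K_y$ is therefore at least $c\,\omega[\psi_y(\bar t)+\psi_y(\underline t)]$, with $c$ independent of $\eta$. For small $\eta$, the $C$-term is at most half as large in absolute value. **Fix $\eta$** satisfying this requirement and those of Step 2. Constants may now depend on it.

For $d\le d_0$, the $C$-term is positive, and any negative part of the $A$-term is $O(1/a)$ times it. For all $d$, the $Q$-term in (7) is at most $16a^{-2}\omega[\psi_y(\bar t)+\psi_y(\underline t)]$. So for large $a$, the integrand of (7) is at least $c\,\omega(d)\psi_y(\underline t)$ on this region. Call the region's contribution $\Lambda_0\ge0$.

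Next suppose that $-vd<\theta<0$, so that $0<\theta'<d$. The last term of (10) vanishes and the first is nonnegative. Also $\zeta(\theta)\ge\Phi(-\sigma_1d)$, because $\sigma_*\ge\sigma_2$. Since $\sigma_1<1$, (9) gives
$$
P^z+Q^z\le K\zeta(\theta)e^{-\nu\theta'}e^{-\kappa z}\qquad(z\ge0).
$$
By Lemma A.3, $\Psi(z)\le K(m_-+m_+)^2e^{2\nu z}$. This region thus contributes at least
$$
-K(m_-+m_+)^4/a^2. \tag{12}
$$

*Step 4: Pairs with $\theta\ge0$.* For a finite measure $H$, let $f_H=\varphi_{1/\sqrt2}*H$ and
$$
e_H(t)=\frac1{2\kappa}\int_{-\kappa}^\kappa[f_H(t+s)-f_H(t)]^2ds. \tag{13}
$$
Expanding the square shows that $\int e_H(t)\,dt=\iint C\,dH\,dH$.

With $I=[y+s,z+s)$, the bracket in (10) equals $\int1\{\theta\in I\}\,d\Xi_0(s)$. Replacing the indicator by $1\{\theta,\theta'\in I\}$ changes this integral by at most $\Xi_0(\theta'-z)-\Xi_0(\theta-z)$. Put
$$
p(t)=\iint P^t\,dG_+dG_+,\qquad \tilde p(t)=\iint\tilde P^t\,dG_+dG_+ .
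$$
The $\mathcal K_y$-term of (7) on this region then contributes at least $\Lambda_+-\Lambda_-+\mathcal O$, where
$$
\Lambda_+=\int p\,w\,d\Psi,\qquad \Lambda_-=\int\tilde p\,\Psi w^2,
$$
$$
\mathcal O=2\eta\int d\Psi(y)\int_y^\infty w(z)^2dz\int d\Xi_0(s)\int_{\mathbb R}e_{G|_I}(t)\,dt\ \ge0 .
$$
Here and in the rest of this proof, an integral written without a differential is a Lebesgue integral over $(0,\infty)$.

*Step 5: A common scale for the errors.* Let $H$ be $G_+$ plus an atom of mass $m_-$ at zero. Define
$$
\bar f(t)=\int e^{-\nu|\theta-t|}dH(\theta),\qquad \bar F(t)=\int e^{-\nu(\theta-t)_+}dH(\theta),\qquad b=\bar Fw,\qquad \mathcal M=\int\bar f^3b .
$$
The logarithms of $\bar f$ and $\bar F$ are $\nu$-Lipschitz, $0\le\bar F'\le\nu\bar f$, and $\bar f(0)=\bar F(0)=m_-+m_+$. In particular,
$$
(m_-+m_+)^4\le Ka\mathcal M. \tag{14}
$$
Integration by parts and Hölder's inequality give
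$$
3\int b^4=\frac{\bar F(0)^4}{a^3}+4\int\bar F'b^3\le K\mathcal M+K\mathcal M^{1/3}\Big(\int b^4\Big)^{2/3}.
$$
Since $\int b^4<\infty$, it follows that $\int b^4\le K\mathcal M$. With $\varrho=(\bar f+\bar f(0))w\le2b$, we obtain
$$
\int(\bar f+b)^3b\le K\mathcal M,\qquad \int\varrho\,(\bar f+b)^2b\le K\mathcal M/\sqrt a. \tag{15}
$$
For the second bound, use $\bar fw\le\bar f/a$ on one part of $\varrho$. On the other part, use Hölder's inequality with exponents $4$ and $4/3$, together with $\int(\bar f(0)w)^4\le K\mathcal M/a^2$.

Call a function *close to $b$* if it differs from $b$ by at most $K\varrho$. The second bound in (15) gives a replacement rule:

> (R) If $j\in\{2,3,4\}$ and $|\phi|\le K\bar f^{\,4-j}$, then replacing the factors $b$ in $\int\phi\,b^j$ by functions close to $b$ changes the integral by $O(\mathcal M/\sqrt a)$.

For $l=3,4$, let $f_l^+=\varphi_{\sigma_l}*G_+$, $f_l=u_lf_l^+$, and $b_l(t)=w(t)\int_0^tf_l(s)\,ds$. Both $b_l$ and $F_lw$ are close to $b$. Indeed, negative gaps contribute at most $m_-$ to each of $b_l/w$, $F_l$, and $\bar F$. By Gaussian tail bounds, a gap $\theta\ge0$ contributes $1\{\theta\le t\}$ to each, up to an error of $K(e^{-\nu|t-\theta|}+e^{-\nu\theta})$.

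Since $\bar F'\le\nu\bar f$, the function $F_l(t-W)w(t)$ is also close to $b$ for each fixed $W>0$, with a constant depending on $W$. Moreover $p,\tilde p\le K\bar f^2$ and $f_l\le f_l^+\le K\bar f$.

By (9) and (15), the $Q$-term on the region of Step 4 is $O(\mathcal M/a)$. By (14), so is (12). Consequently,
$$
a\,\Gamma(G)\ge\Lambda_0+\Lambda_+-\Lambda_-+\mathcal O-K\mathcal M/a. \tag{16}
$$

*Step 6: The positive term controls this scale.* We claim that
$$
m_+^4\le Ka\Lambda_+,\qquad \mathcal M\le K(\Lambda_++m_-^4/a). \tag{17}
$$
For integers $j$, let $I_j=[jd_0,(j+1)d_0)$. For $j\ge0$, put $\mu_j=H(I_j)$, $H_j=\sum_{i=0}^j\mu_i$, and $w_j=w(jd_0)$.

On the right half of $I_j$, we have $p\ge cG(I_j)^2$ by (8), $F_3'\ge f_3\ge cG(I_j)$, and $F_4\ge cH_j$ by Lemma A.3. Thus
$$
\Lambda_+\ge c\sum_{j\ge0}G(I_j)^3H_jw_j .
$$
Jensen's inequality gives $m_+^4\le K\sum_{j\ge0}G(I_j)^4e^{-\nu jd_0}$, and $e^{-\nu jd_0}\le Kaw_j$. The first claim follows.

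Only $\mu_0$ differs from the corresponding $G(I_j)$, so
$$
\mathcal S:=\sum_j\mu_j^3H_jw_j\le K(\Lambda_++m_-^4/a).
$$
By Hölder's inequality, $\bar f(t)^3\le K\sum_j\mu_j^3e^{-2\nu|t-jd_0|}$. Also $b(t)\le b(jd_0)(1+|t-jd_0|)e^{\nu|t-jd_0|}$. Therefore
$$
\mathcal M\le K\sum_j\mu_j^3w_j\Big(H_j+\sum_{i>j}\mu_ie^{-\nu(i-j)d_0}\Big)\le K\mathcal S .
$$
The last step uses $\mu_j^3\mu_i\le\mu_j^4+\mu_i^4$, $w_j\le(1+i-j)w_i$, and $\mu_j\le H_j$. This proves (17).

*Step 7: The local densities agree.* Put $q=p/c_0$ and
$$
\mathcal D=|\tilde p-\tilde c_0q|+\sum_{l=3,4}|q-(f_l^+)^2|\ \le K\bar f^2 .
$$
Each summand is the absolute value of a quadratic form in $G_+$. Its kernel is continuous, has integral zero, and obeys the last bound in (9) in absolute value. Fix $\epsilon>0$. By Lemma A.4, there is $W$ such that
$$
\mathcal D(t)\le\epsilon\bar f(t)^2+We_{G|_I}(t)\qquad\text{whenever }[t-W,t+W]\subset I\subset[0,\infty).
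$$
In $\mathcal O$, retain only $s\in[t_0,t_0+1]$, $z>t+W$, and $y\le t-W'$, where $W'=W+t_0+1$. This yields
$$
\mathcal O\ge\frac cW\int_0^\infty(\mathcal D-\epsilon\bar f^2)_+(t)\,\Psi(t-W')\,w(t+W)\,dt .
$$
For $a\ge W$, we have $w(t+W)\ge aw(t)^2/2$. By (R) and (15),
$$
\int\mathcal D\,b^2\le K\epsilon\mathcal M+KW\mathcal O/a+K_W\mathcal M/\sqrt a .
$$
Also $1-u_l(t)\le e^{-t^2/(2\sigma_*^2)}$ for $t>0$, so
$$
\int|f_l^2-(f_l^+)^2|\,b^2\le K\bar f(0)^4/a^2\le K\mathcal M/a .
$$
Since $\epsilon$ is arbitrary,
$$
\int\Big(|\tilde p-\tilde c_0q|+\sum_{l=3,4}|q-f_l^2|\Big)b^2=o(1)(\mathcal M+\mathcal O). \tag{18}
$$

*Step 8: The Hardy-type inequality.* For all nonnegative numbers $q,f,\beta$,
$$
2qf\beta\ge\tfrac32q\beta^2+\tfrac98\big(f\beta^3-\tfrac34\beta^4\big)-\tfrac{11}2|q-f^2|\beta^2. \tag{19}
$$
By homogeneity, it suffices to take $\beta=1$. Then $2qf\ge2f^2\min\{f,2\}-4|q-f^2|$, and
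$$
2f^2\min\{f,2\}\ge\tfrac32f^2+\tfrac98(f-\tfrac34).
$$
For $f\le2$, the difference between these two sides is $2(f-\frac34)^2(f+\frac34)$, and for $f>2$ the inequality is immediate. Using $f^2\ge q-|q-f^2|$ gives (19).

By the definition of $\Psi$, we have $\Lambda_+\ge c_0\int q\,(f_3b_4+f_4b_3)$. Apply (19) to both products, and then apply (R) and (18):
$$
\frac{\Lambda_+}{c_0}\ge\frac32\int qb^2+\frac9{16}\sum_{l=3,4}\int\big(f_lb_l^3-\tfrac34b_l^4\big)-o(1)(\mathcal M+\mathcal O).
$$
The integrand in the sum is the derivative of $\frac14w(t)^3\big(\int_0^tf_l(s)\,ds\big)^4$, which vanishes at $0$ and at $\infty$. The sum is therefore zero. On the other hand, (R) and (18) give
$$
\Lambda_-\le\tfrac54c_0\int qb^2+o(1)(\mathcal M+\mathcal O)\le\tfrac56\Lambda_++o(1)(\mathcal M+\mathcal O).
$$
Combining this with (16) and (17), we obtain, for large $a$,
$$
a\,\Gamma(G)\ge\Lambda_0+\tfrac17\Lambda_+-o(1)\,m_-^4/a. \tag{20}
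$$
The first bound in (17) now proves (2).

*Step 9: The case $\sigma_*=\sigma_2$.* Two gaps in the same cell $I_j$ with $j<0$ satisfy $\theta\le-vd$. In $\Lambda_0$, retain only these pairs and $y\le1$. By (11) and Lemma A.3,
$$
\Lambda_0\ge\frac ca\,m_-^2\sum_{j<0}G(I_j)^2\,\Xi(jd_0-1).
$$
We have $\Xi(t)\ge c\,\Phi((t-1)/v)$, and $1/\sigma_2^2>1/(2v^2)$ because $\sigma_1^2>1/2$. Hence
$$
\sum_{j<0}\zeta((j+1)d_0)^2\big/\Xi(jd_0-1)<\infty .
$$
The Cauchy–Schwarz inequality gives $\Lambda_0\ge cm_-^4/a$. Now (17) and (20) prove (3).

All the explicit bounds above are locally uniform in the standard errors, and so is Lemma A.4. This proves the final assertion. QED.

**Proof of Proposition 1.**

*Part (i).* Choose a group with $\sigma_1=\max_i\sigma_i>\sigma_2$, and take $\sigma_*=\sigma_1$. We change the plug-in rule only when every household outside the group has $X_i\le0$. This event has positive probability and is independent of the group. On it, $o=16\kappa$. Subtract $o$ from the group's gaps and observations, write $x$ for the translated observations, and compute $\Gamma$, $m_\pm$, and $F_l$ under the translated distribution.

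Consider two modifications. The first is the adjustment, whose gain obeys (2). The second withholds from household 1 the amount
$$
\gamma'(x)=\frac{\beta}{a^2}\prod_{l=1}^4u_l(x_l)1\{x_l\le\kappa\},\qquad\beta\in(0,1].
$$
When $\gamma'>0$, the positive parts of the untranslated observations sum to at most $68\kappa<B$. Household 1 therefore receives its full observed gap, which exceeds $16\kappa$, and the reduction is feasible. Since $(\gamma')^2\le\gamma'/a^2$, the resulting gain $\Gamma'$ in total loss satisfies
$$
a^2\Gamma'\ge\beta\,\mathbb E\big[1\{0<x_1\le\kappa\}\{2(x_1-\theta_1)-a^{-2}\}\big]\prod_{l=2}^4F_l(\kappa).
$$
For $\theta_1<0$,
$$
\mathbb E[1\{0<x_1\le\kappa\}(x_1-\theta_1)\mid\theta_1]=\sigma_1^2[\varphi_{\sigma_1}(\theta_1)-\varphi_{\sigma_1}(\kappa-\theta_1)]\ge c\,\zeta(\theta_1),
$$
while $\Pr(0<x_1\le\kappa\mid\theta_1)\le\zeta(\theta_1)$. For $\theta_1\ge0$, both quantities are $O(e^{-\nu\theta_1})$. For large $a$, the expectation in the bound on $\Gamma'$ is thus at least $cm_--Km_+$.

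Lemma A.3 gives $cm_-\le F_l(\kappa)\le K(m_-+m_+)$. Treating the cases $Km_+\le cm_-/2$ and $Km_+>cm_-/2$ separately, we obtain
$$
a^2\Gamma'\ge\beta(cm_-^4-Km_+^4),
$$
with constants independent of $\beta$. Choose $\beta$ small and then $a$ large. By (2), $\Gamma+\Gamma'>0$ for every $G$. The average of the two modified rules is feasible. By convexity of the loss, it strictly improves on the plug-in rule under every $G\in\mathcal G$.

*Part (ii).* We apply Lemma A.2 to $\pi(\theta)=\prod_ip(\theta_i)$, where $M\ge1$ and
$$
p(t)=\begin{cases}e^{t+M},&t<-M,\\ 1,&-M\le t\le0,\\ q(t),&t>0,\end{cases}
$$
with $q\le1$ specified below. Normalizing $\pi$ gives an i.i.d. prior, so it suffices to make $\mathcal R(\pi)$ arbitrarily small.

In the notation of Lemma A.2, for $\theta_i=t$,
$$
\theta^*-t\ge\frac1n\Big[t_-+\sum_{j\ne i}(\theta_j-t)_+\Big],\qquad \int_{\mathbb R}p(s)e^{-(s-t)_+/n}ds\le K(M+t_+).
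$$
By (26),
$$
\int\Pr\nolimits_\theta(i\in J)\prod_{j\ne i}p(\theta_j)\,d\theta_{-i}\le Ke^{-t_-/n}(M+t_+)^{n-1}. \tag{21}
$$
Intersecting the event with $E_0$ adds a factor $e^{-t_+}$. Intersecting it with $\{j\in J\}$ for some fixed $j\ne i$ lowers the exponent $n-1$ to $n-2$.

If all standard errors equal $\sigma$, take $q(t)=e^{-\epsilon t}$ with $\epsilon\le1$. Use Lemma A.1 with $\chi=0$ on $E_0$ and with $\chi=-\epsilon\sigma^2$ off $E_0$. Since $(\log p)'+\epsilon=0$ on $t>0$, (25) and (21) give
$$
\mathcal R(\pi)\le Ke^{-M/n}M^{n-1}+K_M\epsilon^2 .
$$
Let $\epsilon\to0$ and then $M\to\infty$.

If $n\le3$, take $q(t)=(1+t)^{-\epsilon}e^{-t/R}$ with $\epsilon\le1/2$ and $R\ge2$. By Lemma A.1, the posterior regret vanishes off $E_0$ unless $|J|\ge2$. Hence
$$
\mathcal R(\pi)\le Ke^{-M/n}M^{n-1}+K_M\int_0^\infty\frac{q'(t)^2}{q(t)}(1+t)\,dt\le Ke^{-M/n}M^{n-1}+K_M(\epsilon+R^{-\epsilon}).
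$$
Let $R\to\infty$, then $\epsilon\to0$, and then $M\to\infty$. QED.

**Proof of Proposition 2.** Let $\theta_{(1)}\le\dots\le\theta_{(n)}$ be the ordered gaps. For $\epsilon\in(0,1)$, put $\epsilon_j=\epsilon^{2^j}$ and
$$
\pi(\theta)=\exp\Big(-\sum_j\epsilon_j|\theta_{(j)}|\Big).
$$
This function is symmetric and satisfies the conditions of Lemma A.2. When $\theta_i$ has rank $j$, $|\partial_i\log\pi|=\epsilon_j$. By Lemma A.1 with $\chi=0$, (25), and (26),
$$
\mathcal R(\pi)\le K\sum_j\epsilon_j^2\int\pi(\theta)e^{-(\theta_{(n)}-\theta_{(j)})}d\theta\le K\sum_j\frac{\epsilon_j^2}{\epsilon_1\cdots\epsilon_j}\le K\epsilon^2 .
$$
Here the coordinates of rank above $j$ integrate to a constant, and a coordinate of rank $l\le j$ contributes at most $2/\epsilon_l$. Letting $\epsilon\to0$ proves the first assertion. A rule that is no worse at every $\theta$ is no worse under every prior, which proves the second. QED.

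**Proof of Proposition 3.** Constants in this proof do not depend on $n$.

*Step 1: The margin.* There is $\epsilon_0>0$ such that, for large $n$, the $\lceil\epsilon_0n\rceil$ largest standard errors exceed the $3\lceil\epsilon_0n\rceil$ smallest by at least $\epsilon_0$. Otherwise, all but $4\lceil\epsilon_0n\rceil$ of them would lie in an interval of length $\epsilon_0$, which contradicts Assumption 4.2 for small $\epsilon_0$.

Form $\lceil\epsilon_0n\rceil$ disjoint groups with $\sigma_1\ge\sigma_2+\epsilon_0$ and $\sigma_2\ge\sigma_3,\sigma_4$. Apply the adjustment to each group in its own units, with $\sigma_*=\sigma_2$. For large $n$ we have $\kappa=1$, and Lemma 2 permits common values of $\eta$ and $a$. The adjustments affect disjoint pairs, so $\tau^\circ$ is feasible and their gains add. Write
$$
\Delta(G)=r(\tau^{\rm plug},G)-r(\tau^\circ,G)>0,\qquad \Upsilon(\theta)=\|\theta_-\|^2/n+\|\theta\|/\sqrt n .
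$$

By Lemma 1, (3), and independence, for each $M$ the gain in total loss from group $S$ is at least
$$
c_M\,\mathbb E\Big[1\{\lambda_S\le M\}\exp\Big(-K\sum_{i\in S}\{(\theta_i)_-^2+(\theta_i)_+\}\Big)\Big].
$$
Since $(x-M)_+\le x_+^2/(4M)$, the event $\|X_+\|^2\le nU$ implies $\lambda_S\le U/(4b_0)$. Jensen's inequality across groups therefore gives, for every $U>0$,
$$
\Delta(G)\ge c_U\,\mathbb E_G\big[1\{\|X_+\|^2\le nU\}e^{-K\Upsilon(\theta)}\big]. \tag{22}
$$
Independently of $\theta$, $\|X-\theta\|^2\le2n\sigma_{\max}^2$ with probability at least $1/2$. So, with a different $c_U$,
$$
\Delta(G)\ge c_U\Pr\nolimits_G(\|\theta\|^2\le nU). \tag{23}
$$

*Step 2: The cost of switching at large gap vectors.* Fix a threshold $R$ in place of $R_n$, and let $E$ be the event in the first line of (4). Put
$$
W=1_E\,[L(\hat\tau_n,\theta)-L(\tau^\circ,\theta)],\qquad u=\|\theta\|/\sqrt n .
$$
Because $\|\tau^\circ\|\le\|X\|+K\sqrt n$, we have $|W|\le K_R(1+u)1_E$.

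For $u\ge1$, let $s=\theta_+/u-\theta_-$. If $\|x\|^2\le nR$, then $\|(x+s)_+\|^2\le nR'$, where $R'=(\sqrt R+1)^2$. Under $\theta$, the log ratio of the densities of $X$ at $x+s$ and at $x$ is
$$
\sum_i\frac{s_i(\theta_i-s_i/2-x_i)}{\sigma_i^2}\ge\frac{\|\theta_-\|^2+\|\theta_+\|^2/u}{2\sigma_{\max}^2}-\frac{\sqrt{nR}\,(\|\theta_-\|+\sqrt n)}{\sigma_{\min}^2}.
$$
The first numerator is at least $n\Upsilon/2$. The right side is therefore at least $cn\Upsilon$ whenever $u^2>U_0$, for some $U_0=U_0(R)\ge1$. For these $\theta$,
$$
\mathbb E_\theta|W|\le K_R(1+u)e^{-cn\Upsilon}\Pr\nolimits_\theta(\|X_+\|^2\le nR').
$$
Since $\Upsilon\ge u\ge1$, (22) shows that, for all large $n$ and every $G$,
$$
\mathbb E_G\big[|W|\,1\{\|\theta\|^2>nU_0\}\big]\le\Delta(G)/4. \tag{24}
$$

*Step 3: The remaining cost.* We show that $\mathbb E_GW\le\Delta(G)/2$ for all large $n$ and every $G$. Let $p=G(\{t:t^2\le nU_0\})$. If $p=0$, (24) suffices. Otherwise, let $G_0$ be $G$ conditioned on this set, and let $U_1$ be a constant to be chosen.

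Suppose first that $\int t^2dG_0>U_1$. Under $G_0$, put $V=\|\theta\|^2$. Every $\theta_i^2$ is at most $nU_0$, so independence gives
$$
2nU_0\Pr(V\le2nU_0)\ge\sum_i\mathbb E\big[\theta_i^2\,1\{V-\theta_i^2\le nU_0\}\big]\ge nU_1\Pr(V\le nU_0).
$$
Multiplying by $p^n$ yields
$$
\Pr\nolimits_G(\|\theta\|^2\le nU_0)\le\frac{2U_0}{U_1}\Pr\nolimits_G(\|\theta\|^2\le2nU_0).
$$
By (23), we can fix $U_1=U_1(R)$ so that $\mathbb E_G[|W|\,1\{\|\theta\|^2\le nU_0\}]\le\Delta(G)/4$. Adding (24) settles this case.

Now suppose that $\int t^2dG_0\le U_1$. Under $G_0$, the posterior loss of $\tau^\circ$ is at least the oracle's at every observation. Hence
$$
\mathbb E_G\big[W\,1\{\max_i\theta_i^2\le nU_0\}\big]=p^n\,\mathbb E_{G_0}W\le p^n\rho_n(U_1).
$$
By Markov's inequality, $p^n\le2\Pr_G(\|\theta\|^2\le2nU_1)$. By (23) and Assumption 4.3, the last display is at most $\Delta(G)/4$ for large $n$. The complementary event is covered by (24).

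Thus, for each $R$, there is $n(R)$ such that rule (4) with threshold $R$ improves on the plug-in rule by at least $\Delta(G)/2$, for all $G$ and all $n\ge n(R)$. Choose $R_n\to\infty$ with $n\ge n(R_n)$ for all large $n$. This proves (i).

*Step 4: Regret.* Fix $G$, and let $E$ now use the threshold $R_n$. By (27), the posterior regret of the plug-in rule is at most $\|X-g\|^2/n$. Taking posterior expectations in (5) shows that the posterior regret of $\tau^\circ$ is at most
$$
K\big(1+\|X-g\|^2/n\big)\le K\,\mathbb E\big[1+\|X-\theta\|^2/n\mid X\big].
$$
A chi-squared tail bound then gives
$$
\mathrm{BR}(\tilde\tau_n,G)\le\mathrm{BR}(\hat\tau_n,G)+K\Pr(E^c)+Ke^{-cn}.
$$
The projection satisfies $\|P_{\mathcal A}(g)\|\le\|g\|$. It also satisfies $\|\tau-P_{\mathcal A}(g)\|^2\le\|g-\tau\|^2-\|g-P_{\mathcal A}(g)\|^2$ for $\tau\in\mathcal A$. Therefore
$$
\Pr(E^c)\le\Pr(\|X\|^2>nR_n)+\Pr(\|g\|^2>nR_n/4)+4\,\mathrm{BR}(\hat\tau_n,G)/R_n .
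$$
The first two terms are $O(1/R_n)$ by Markov's inequality, which proves (ii). Both $X$ and $g$ have independent coordinates. If $G$ has a finite fourth moment, Chebyshev's inequality makes these terms $O(1/(nR_n^2))$, which proves (iii). QED.

**Proof of Corollary 4.1.** By Proposition 1(ii), a safe rule equals the plug-in rule almost everywhere. When all gaps are zero, the oracle has zero loss. The plug-in rule has loss
$$
\tfrac1n\|\tau^{\rm plug}\|^2\ge\Big(\tfrac1n\mathbf 1^\top\tau^{\rm plug}\Big)^2\ge\min\Big\{b_0,\ \tfrac{\sigma_{\min}}n\sum_i(Z_i)_+\Big\}^2 .
$$
The expectation of the right side is positive and converges to $\min\{b_0,\sigma_{\min}/\sqrt{2\pi}\}^2$. QED.

### A.2 Supporting Lemmas

The first lemma localizes the projection mismatch inequality of Yamin (2026). The second is the method of Blyth (1951), with a gradient bound of the kind used by Brown (1971). We state both before proving them. Let $V=\max_i\sigma_i^2$ and
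$$
J=J(x)=\Big\{i:x_i\ge(\max_jx_j)_+-B-2V\Big\},\qquad E_0=\Big\{x:\max_jx_j<B+V\Big\},
$$
$$
\mathrm{reg}(x,g)=\|g-P_{\mathcal A}(x)\|^2-\|g-P_{\mathcal A}(g)\|^2 .
$$

**Lemma A.1 (Local Projection Inequality).** *If $\max_i|g_i-x_i|\le V$, then*
$$
\mathrm{reg}(x,g)\le\sum_{i\in J(x)}(g_i-x_i-\chi)^2
$$
*for $\chi=0$. If also $x\notin E_0$, the inequality holds for every $\chi\in\mathbb R$.*

**Lemma A.2 (Blyth's Criterion).** *Let $\pi>0$ be integrable on $\mathbb R^n$, with finite second moment and $\pi(0)=1$. Suppose that $\log\pi$ is 1-Lipschitz in each coordinate. Let $f_\pi$ be the unnormalized marginal density of $X$, let $g$ be the posterior mean, and put*
$$
\mathcal R(\pi)=\int\mathrm{reg}(x,g(x))f_\pi(x)\,dx .
$$
*Then $|g_i-x_i|\le V$. For every measurable $E\subset\mathbb R^n$ and every real $s$,*
$$
\int_E(g_i-x_i-s\sigma_i^2)^2f_\pi\,dx\le\sigma_i^4\int(\partial_i\log\pi-s)^2\Pr\nolimits_\theta(X\in E)\,\pi(\theta)\,d\theta. \tag{25}
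$$
*With $\theta^*=(\max_j\theta_j)_+$, and with $K$ depending only on $n$, $\sigma$, and $B$,*
$$
\begin{aligned}
\Pr\nolimits_\theta(i\in J)&\le Ke^{-(\theta^*-\theta_i)},\\
\Pr\nolimits_\theta(i\in J,\ X\in E_0)&\le Ke^{-(\theta^*-\theta_i)-\theta^*},\\
\Pr\nolimits_\theta(i,j\in J)&\le Ke^{-(\theta^*-\theta_i)-|\theta_i-\theta_j|}.
\end{aligned}\tag{26}
$$
*Finally, suppose that a rule is no worse than the plug-in rule under the normalization of each member of a sequence of such functions with $\mathcal R(\pi)\to0$. Then it equals the plug-in rule almost everywhere.*

**Proof of Lemma A.1.** Put $z=P_{\mathcal A}(g)-P_{\mathcal A}(x)$. The projection inequality $\langle x-P_{\mathcal A}(x),z\rangle\le0$ gives, for all $x$ and $g$,
$$
\mathrm{reg}(x,g)\le2\langle g-x,z\rangle-\|z\|^2. \tag{27}
$$
A recipient under $P_{\mathcal A}(y)$ has $y_i>\lambda(y)\ge(\max_jy_j-B)_+$. Taking $y=x$ and $y=g$ shows that $z$ is supported on $J(x)$. If $x\notin E_0$, both projections exhaust the budget, so $\mathbf 1^\top z=0$. We may then subtract $\chi\mathbf 1$ from $g-x$ in (27). Completing the square on $J(x)$ proves both claims. QED.

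**Proof of Lemma A.2.** Integration by parts gives $g_i-x_i=\sigma_i^2\,\mathbb E[\partial_i\log\pi\mid X=x]$. This yields the bound by $V$ and, by Jensen's inequality, (25).

The event $i\in J$ forces $\theta^*-\theta_i\le K(1+\max_l|Z_l|)$. The event $X\in E_0$ forces the same bound on $\theta^*$, and the event $i,j\in J$ forces it on $|\theta_i-\theta_j|$. Gaussian tail bounds give (26).

If $\delta$ is no worse than $\tau^{\rm plug}$, their average improves on $\tau^{\rm plug}$ by at least $\frac14\int\|\delta-\tau^{\rm plug}\|^2f_\pi\,dx$ in unnormalized total risk. No rule can improve on it by more than $\mathcal R(\pi)$. Since $\pi(\theta)\ge\exp(-\sum_i|\theta_i|)$, all the marginals $f_\pi$ are bounded below by one strictly positive function. Letting $\mathcal R(\pi)\to0$ proves the final claim. QED.

**Lemma A.3 (Witness Probabilities).** *Let $\sigma_l\le\sigma_*$ and $F_l(t)=\mathbb E_G[u_l(X_l)1\{X_l\le t\}]$. Then $F_l(t)\le m_-+Ke^{\nu t}m_+$ for $t\ge0$. For each $t_1>0$, there is $c>0$ such that $F_l(t)\ge c\{m_-+G([0,t+1])\}$ for all $t\ge t_1$.*

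**Proof of Lemma A.3.** Condition on $\theta_l=\theta$. Then $\mathbb Eu_l(X_l)=\zeta(\theta)$ and $\Pr(X_l\le t)\le Ke^{\nu(t-\theta)}$, which gives the upper bound.

For $0\le\theta\le t+1$, we have $\Pr(0<X_l\le t)\ge c$, and $u_l\ge1/2$ on this event. For $\theta<0$, let $X'=X_l+\xi_l\sim N(\theta,\sigma_*^2)$. Log-concavity of the normal tail gives $\Pr(0<X'\le t_1)\ge c\,\zeta(\theta)$. Given $X'$, the variable $X_l$ is normal, possibly degenerate, with mean between $\theta$ and $X'$. When $0<X'\le t_1$, it is therefore at most $t$ with conditional probability at least $1/2$. Integrating over $G$ gives the lower bound. QED.

**Lemma A.4 (Small Oscillation Forces Local Uniformity).** *Let $N$ be a continuous kernel with $\iint N\,d\theta\,d\theta'=0$ and $|N|\le K_0e^{-2\nu(|\theta|+|\theta'|)}$. For every $\epsilon>0$, there is $W<\infty$ such that*
$$
\Big|\iint N^t\,dH\,dH\Big|\le\epsilon\Big(\int e^{-\nu|\theta-t|}dH(\theta)\Big)^2+W\,e_{H|_I}(t)
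$$
*for every finite measure $H$, every $t$, and every interval $I\supset[t-W,t+W]$. Here $e$ is defined in (13). The same $W$ serves a family of such kernels with a common $K_0$, provided that the family is jointly continuous in $(\theta,\theta')$ and a parameter ranging over a compact set.*

**Proof of Lemma A.4.** By translation, take $t=0$. Suppose that the inequality fails for $W=j$, with a measure $H_j$ and an interval $I_j$, for every $j\ge1$. Normalize so that $\int e^{-\nu|\theta|}dH_j=1$. The left side then lies between $\epsilon$ and $K_0$, and $e_{H_j|_{I_j}}(0)\le K_0/j$.

Along a subsequence, $H_j$ converges vaguely to a measure $H_\infty$ with $\int e^{-\nu|\theta|}dH_\infty\le1$. For a family of kernels, pass to a further subsequence along which the parameters converge. The decay of $N$ makes the tails uniformly negligible, so
$$
\Big|\iint N\,dH_\infty\,dH_\infty\Big|\ge\epsilon .
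$$
Likewise, $\varphi_{1/\sqrt2}*(H_j|_{I_j})$ converges pointwise to $f=\varphi_{1/\sqrt2}*H_\infty$. By Fatou's lemma, $f$ is constant on $[-\kappa,\kappa]$. It is real analytic, so it is constant on $\mathbb R$.

Uniqueness of Laplace transforms, applied to $e^{-\theta^2}dH_\infty(\theta)$, shows that $H_\infty$ is a multiple of Lebesgue measure. Hence $\iint N\,dH_\infty\,dH_\infty=0$, a contradiction. QED.
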